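# Which Activation Functions Share ReLU's Edge on Compactly Supported Functions?

Claude

*Autonomous unpublished manuscript*

## Abstract

Piecewise linear networks can approximate a compactly supported function while controlling its support, and analytic networks cannot. We determine what happens in between for all activation functions with power and logarithmic singularities, a class containing every continuous semialgebraic function. Adjoin any family of such activations to the analytic networks. Then either no nonzero network vanishes on an open set, or some network equals a power of ReLU on the whole line and the networks are universal with support control. The first alternative holds exactly when the exponents of the singularities admit a compatible ring homomorphism to $\mathbb F_2$. The criterion also gives the exact number of non-analytic layers required. For example, networks with bilinear pooling and the single activation $|t|^\alpha$ are universal in this sense if and only if $\alpha$ is algebraic and its minimal polynomial over $\mathbb Z$ has odd constant term. The number of activation layers needed is then the degree of $\alpha$, so universality can first appear at any prescribed depth.

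## 1 Introduction

On a compact domain, a continuous activation function gives universal networks if and only if it is not a polynomial (Leshno et al., 1993). Kratsios and Zamanlooy (2022) asked for more: the approximant of a compactly supported target should also respect the target's support. They encoded this requirement in a topology $\tau$ on $L^1_{\rm loc}(\mathbb R^d,\mathbb R^D)$ and asked which activations meet it. They settled the two extreme cases. With bilinear pooling, non-affine piecewise linear activations give a $\tau$-dense class, while all analytic activations together do not.

The obstruction in the analytic case is the *identity property*: a network that vanishes on a nonempty open set vanishes everywhere. One might expect any singularity to remove this obstruction. We show that it does not. The activation $|t|^{\sqrt3}$ removes it, whereas $|t|^{\sqrt2}$, $|t|^\pi$ and $\sqrt[3]{t}$ do not, at any width or depth.

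We study *power-log* activations (Definition 1). Near each point $a$, such a function has the form $\sigma(a+t)=\sigma(a)$ plus a finite sum of terms
$$\operatorname{sgn}(t)^{\varepsilon}\,|t|^{\alpha}\,(\log|t|)^j\,h(t),\qquad \alpha>0,\quad \varepsilon\in\{0,1\},\quad h\text{ analytic}.$$
We regard the pair $(\alpha,\varepsilon)$ as an *exponent* in the ring $\mathbb R\times\mathbb F_2$. For a family $\Sigma$ of such activations, $\Gamma_k(\Sigma)$ is the additive group generated by the products of at most $k$ of its exponents.

Write $\mathrm{NN}_k^{\Sigma+\mathrm{Pool}}$ for the networks with activations in $\Sigma$, bilinear pooling, and at most $k$ non-analytic activations along any path. The superscript $\Sigma+\omega$ means that all analytic activations are also allowed. Omitting $k$ removes the depth restriction.

**Theorem 1 (Classification of Support-Implementing Activations).** *Let $\Sigma$ be any family of power-log activations and let $k,d,D\ge1$. The following statements about $\mathrm{NN}_k^{\Sigma+\omega+\mathrm{Pool}}$ are equivalent.*

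(i) **Universality:** *It is $\tau$-dense in $L^1_{\rm loc}(\mathbb R^d,\mathbb R^D)$.*

(ii) **Support-Preserving Approximation:** *Every $f\in C_c(\mathbb R^d,\mathbb R^D)$ is a uniform limit of its members supported in $\operatorname{supp}f$.*

(iii) **Failure of the Identity Property:** *Some nonzero member vanishes on a nonempty open set.*

(iv) **Exact Rectification:** *For some $\gamma>0$, a univariate network of this class equals $\operatorname{ReLU}(t)^\gamma$ for all $t\in\mathbb R$.*

(v) **Arithmetic Criterion:** $(0,1)\in\Gamma_k(\Sigma)$.

*They fail for every $k$ if and only if $\Sigma$ has a parity, that is, a ring homomorphism*
$$\mathbb Z[\alpha:(\alpha,\varepsilon)\text{ an exponent of }\Sigma]\longrightarrow\mathbb F_2$$
*sending $\alpha$ to $\varepsilon$ for every exponent $(\alpha,\varepsilon)$.*

Thus a power-log family can produce a nonzero compactly supported network only if it can compute a power of ReLU exactly. The table lists some consequences.

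| Family $\Sigma$ | Least $k$ in Theorem 1 |
|---|---|
| ReLU, or any kink between analytic pieces | $1$ |
| $\operatorname{sgn}(t)\lvert t\rvert^{1/2}$ | $1$ |
| $\sqrt[3]{t}$ together with $t\log\lvert t\rvert$ | none |
| $\lvert t\rvert^{\sqrt2}$ | none |
| $\lvert t\rvert^{\sqrt3}$, or $\operatorname{sgn}(t)\lvert t\rvert^{\sqrt2}$ | $2$ |
| $\lvert t\rvert^{\pi}$, or $\lvert t\rvert^{1/\pi}$ | none |
| $\lvert t\rvert^{\pi}$ together with $\lvert t\rvert^{1/\pi}$ | $2$ |

**Corollary 1 (Semialgebraic Activations).** *Let $\sigma$ be continuous and semialgebraic. If for every $a$ there is an odd $q$ such that $\sigma(a+t^q)$ is analytic at $t=0$, then $\mathrm{NN}^{\sigma+\omega+\mathrm{Pool}}$ has the identity property. Otherwise $\mathrm{NN}_1^{\sigma+\omega+\mathrm{Pool}}$ is $\tau$-dense.*

**Networks With a Single Activation Function.** For two families we obtain a complete answer without auxiliary analytic activations. The first exhibits a depth threshold at every level.

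**Theorem 2 (Power Activations and Their Depth Thresholds).** *Let $\sigma(t)=\operatorname{sgn}(t)^\varepsilon|t|^\alpha$, where $\alpha>0$ and $\varepsilon\in\{0,1\}$.*

(i) **Exact Threshold:** *$\mathrm{NN}_k^{\sigma+\mathrm{Pool}}$ is $\tau$-dense if and only if $\alpha$ is algebraic of degree at most $k$ and $P(\varepsilon)$ is odd, where $P\in\mathbb Z[X]$ is the primitive minimal polynomial of $\alpha$. In all other cases, even $\mathrm{NN}_k^{\sigma+\omega+\mathrm{Pool}}$ has the identity property.*

(ii) **Plain Networks:** *Let $\varepsilon=0$ and $\alpha=3^{1/k}$, and use neither pooling nor skip connections. With fewer than $k$ hidden layers, the only compactly supported network is $0$. With $k+1$ hidden layers, the networks are $\tau$-dense. For $d=1$, $k$ hidden layers suffice.*

The second family contains ReLU, leaky ReLU, ELU, SELU, softsign, hard-tanh and hard-swish. Here non-analyticity is the correct criterion.

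**Theorem 3 (Activations With an Exponential-Rational Tail).** *Suppose that $\sigma\in C(\mathbb R)$ agrees on a half-line with a rational function of $t,e^{\lambda_1t},\dots,e^{\lambda_nt}$, where the $\lambda_i$ are real. Then $\mathrm{NN}^{\sigma+\mathrm{Pool}}$ is $\tau$-dense if and only if $\sigma$ is not analytic. In that case $\mathrm{NN}_1^{\sigma+\mathrm{Pool}}$ is already $\tau$-dense.*

**Quantitative Support-Preserving Approximation.** Exact rectification transfers the approximation rates of ReLU networks, with control of the support.

**Theorem 4 (Transfer of ReLU Rates).** *Suppose that $\operatorname{ReLU}^\gamma\in\mathrm{NN}^{\Sigma+\mathrm{Pool}}$ for some $\gamma>0$. There is a constant $C$, depending only on $\gamma$ and a network computing this function, with the following property. Let $f\in C_c(\mathbb R^d,\mathbb R^D)$ be supported in $\{\|x\|<R\}$, and let a ReLU network of size $S$ approximate $f$ within $\eta>0$ on $\{\|x\|\le R\}$. Then some $\hat f\in\mathrm{NN}^{\Sigma+\mathrm{Pool}}$ of size at most $C(S+d+D)$ satisfies*
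$$\sup_{x\in\mathbb R^d}\|f(x)-\hat f(x)\|\le5\eta,\qquad \operatorname{supp}\hat f\subseteq\operatorname{supp}f.$$

For Lipschitz $f$ one may take $S=O(\eta^{-d/2})$ (Yarotsky, 2018).

**A Sanity Check: Roughness Does Not Give the Edge.** The next two results show that, in general, a lack of smoothness is not enough.

**Proposition 1 (Generic Continuous Activations Are Not Universal).** *For all $\sigma$ outside a meagre subset of $C(\mathbb R)$, the class $\mathrm{NN}^{\sigma+\omega+\mathrm{Pool}}$ has the identity property. In particular, this holds for some nowhere differentiable $\sigma$.*

**Proposition 2 (A Kink Alone Is Not Enough).** *There is a real entire function $\varphi$ such that, for $\sigma=\operatorname{ReLU}+\varphi$, the class $\mathrm{NN}^{\sigma+\mathrm{Pool}}$ has the identity property.*

By Proposition 2, the analytic activations cannot be omitted from Theorem 1.

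### 1.1 Connection to Other Literature

The closest work is Kratsios and Zamanlooy (2022). Their two qualitative results correspond to the piecewise linear case of Theorem 3 and the case $\Sigma=\emptyset$ of Theorem 1. Compactly supported ReLU networks appear in Wang and Qu (2019) and Kidger and Lyons (2020). Van Nuland (2024) characterized the activations that approximate $C_0(\mathbb R^d)$ uniformly, where no exact vanishing is required. We know of no earlier criterion for exact vanishing that covers semialgebraic or power activations.

Depth hierarchies such as those of Telgarsky (2016) and Safran (2026) show that a shallower network must be much wider. For ReLU, exact representability stops growing at two hidden layers (Brunck et al., 2026). In Theorem 2 no width compensates for missing depth, and the threshold can be placed at any level.

Several of our tools have precedents.

- Lemma 3 is a two-sided version of the normal form for convergent generalized power series (van den Dries and Speissegger, 1998; van der Hoeven, 2006). What we add is the exact condition under which it survives across a singular point and under composition.
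- The negative half of Corollary 1 is close to the identity principle for arc-analytic functions (Kurdyka, 1988).
- Lemma 2 uses the shortest-relation argument from Artin's proof of the independence of characters.
- Proposition 1 is in the spirit of Mazurkiewicz's theorem that generic continuous functions are quasi-analytic in Bernstein's sense.
- Proposition 2 counts transcendence degrees of jets, as in Le Gal (2010).

### Organization of Paper

Section 2 fixes the network model and the topology. Section 3 defines the exponents of an activation. Section 4 derives the classification results from four lemmata, and Section 5 discusses their scope. The appendix contains all remaining proofs.

## 2 Preliminaries

### 2.1 Networks With Bilinear Pooling

Let $\Sigma\subseteq C(\mathbb R)$. A *network* is a finite list of real functions on $\mathbb R^d$, called *nodes*, of which $D$ are designated as outputs. The list starts with the coordinates. Each later node is one of the following:

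- an affine combination of earlier nodes;
- a product of two earlier nodes, which is one unit of bilinear pooling;
- a function $\sigma\circ u$, with $\sigma\in\Sigma$ and $u$ an earlier node.

This is the architecture of Kratsios and Zamanlooy with skip connections. Those add nothing in their setting, since both ReLU and the analytic activations can implement the identity map. A *plain* network is an alternating composition of affine maps and coordinatewise activations.

The *size* of a network is its number of nodes plus its number of edges. The *singular depth* of a node is the largest number of non-analytic activations on a path from the input to that node, inclusive. Thus $\mathrm{NN}_k^{\Sigma+\mathrm{Pool}}$ consists of the functions computed with singular depth at most $k$. By restriction to lines, it suffices to check the identity property for $d=D=1$.

### 2.2 The Topology $\tau$

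Give the space $L^1_c$ of compactly supported integrable functions the locally convex inductive limit topology of the spaces $L^1([-n,n]^d,\mathbb R^D)$. The topology $\tau$ is generated by the open subsets of $L^1_c$, of $L^1$ and of $L^1_{\rm loc}$. We use two facts about it.

**(T1)** A $\tau$-dense family contains a nonzero compactly supported function, because $L^1_c\setminus\{0\}$ is $\tau$-open.

**(T2)** A family is $\tau$-dense if every compactly supported Lipschitz $f$ is an $L^1$-limit of members supported in $\operatorname{supp}f$. This is a special case of Theorem 1(ii) of Kratsios and Zamanlooy (2022).

## 3 The Exponents of an Activation Function

Let $\mathbb E=\mathbb R\times\mathbb F_2$, with componentwise ring operations. Identify an integer $n$ with $(n,n\bmod2)$, and put $\iota=(0,1)$. For $e=(\alpha,\varepsilon)$ and $t\ne0$, define the *signed power*
$$[t]^e=\operatorname{sgn}(t)^\varepsilon|t|^\alpha .$$
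Then $[t]^n=t^n$, $[t]^\iota=\operatorname{sgn}t$, and
$$[st]^e=[s]^e[t]^e,\qquad [t]^e[t]^{e'}=[t]^{e+e'},\qquad \big[[t]^e\big]^{e'}=[t]^{ee'}.\tag{1}$$
So pooling adds exponents and composition multiplies them. We call $e$ *positive* if $\alpha>0$, and then set $[0]^e=0$.

**Definition 1 (Power-Log Activation).** A function $\sigma\in C(\mathbb R)$ is *power-log* if the following holds at every $a\in\mathbb R$. Separately for small $t>0$ and for small $t<0$, the difference $\sigma(a+t)-\sigma(a)$ is a finite sum of terms $|t|^\alpha(\log|t|)^jh(t)$. Here $\alpha>0$, $j$ is a nonnegative integer, and $h$ is real analytic at $0$.

This includes every continuous function glued from finitely many pieces that extend analytically past their endpoints. By Puiseux's theorem it also includes every continuous semialgebraic function, with rational $\alpha$ and no logarithms.

Combine the two sides using the factors $(1\pm\operatorname{sgn}t)/2$, and collect terms whose exponents differ by an integer of $\mathbb E$. For small $t\ne0$ this gives
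$$\sigma(a+t)-\sigma(a)=\sum_{e\in E_{\sigma,a}}[t]^e\,P_e(\log|t|).\tag{2}$$
Here $E_{\sigma,a}$ is a finite set of positive exponents, no two of which differ by an integer. Each $P_e$ is a nonzero polynomial whose coefficients are analytic germs in $t$.

Fix such an expansion at every point, taking $E_{\sigma,a}\subseteq\{1\}$ where $\sigma$ is analytic. Our proofs apply to any choice of expansions.

**Definition 2 (Exponent Groups).** The *exponents of $\Sigma$* are the elements of $E(\Sigma)=\bigcup_{\sigma\in\Sigma,\,a\in\mathbb R}E_{\sigma,a}$. The group $\Gamma_k=\Gamma_k(\Sigma)$ is generated additively by all products of at most $k$ exponents, including the empty product $1$.

The union $\Gamma_\infty$ of these groups is the subring generated by $E(\Sigma)$. If $\iota\notin\Gamma_\infty$, then $\Gamma_\infty$ projects injectively to $\mathbb R$, so it is the graph of a parity. Conversely, the graph of a parity is a subring that contains $E(\Sigma)$ and omits $\iota$. Hence
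$$\Sigma\text{ has a parity}\iff\iota\notin\Gamma_k\text{ for every }k.\tag{3}$$

## 4 Outline of the Proof of the Main Results

### 4.1 Establishing Theorem 1: The Classification

For the positive direction, we first reduce approximation to the construction of one function.

**Lemma 1 (One bump suffices).** *Let $b\in C_c(\mathbb R^d)$ have nonzero integral. Every $f\in C_c(\mathbb R^d,\mathbb R^D)$ is a uniform limit of finite sums $\sum_j v_j\,b((x-y_j)/r)$, with $v_j\in\mathbb R^D$, that are supported in $\operatorname{supp}f$.*

Next, each exponent in a local expansion can be isolated exactly and on the whole line.

**Lemma 2 (Extraction of signed powers).** *For every $e\in E(\Sigma)$ there is an integer $N\ge0$ such that $s\mapsto[s]^{e+N}$ belongs to $\mathrm{NN}_1^{\Sigma+\omega+\mathrm{Pool}}$.*

For the negative direction, we describe a network on both sides of a point at once. Put $\ell_1=\log(1/|t|)$ and $\ell_{i+1}=\log\ell_i$. Given an additive subgroup $\Gamma\subseteq\mathbb E$, a *$\Gamma$-monomial* is a germ
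$$m=[t]^e\ell_1^{\beta_1}\cdots\ell_r^{\beta_r},\qquad e\in\Gamma,\quad\beta_i\in\mathbb R,$$
on a punctured two-sided neighbourhood of $0$. It is *small* if it tends to $0$ with $t$. Let $\mathcal O(\Gamma)$ be the algebra of germs $F(m_1,\dots,m_n)$, where $F$ is real analytic near $0\in\mathbb R^n$ and the $m_i$ are small $\Gamma$-monomials. We extend these germs continuously to $t=0$.

**Lemma 3 (Two-sided normal form).** *Suppose that $\iota\notin\Gamma$. Every nonzero $u\in\mathcal O(\Gamma)$ can be written as $u=c\,m\,(1+v)$, where $c\ne0$, $m$ is a $\Gamma$-monomial, $v\in\mathcal O(\Gamma)$ and $v(0)=0$. In particular, $u$ has no zeros in some punctured neighbourhood of $0$.*

**Lemma 4 (Local form of a network).** *Suppose that $\iota\notin\Gamma_k$. Let $u$ be a node of singular depth $j\le k$ in a univariate network with activations in $\Sigma+\omega$. For every $t_0\in\mathbb R$, the germ of $u(t_0+t)$ belongs to $\mathcal O(\Gamma_j)$.*

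*Proof of Theorem 1.* **(v)⇒(iv).** For each exponent $e$, let $e^*=e+N$ be given by Lemma 2. Substituting $e=e^*-N$ and expanding shows that every element of $\Gamma_k$ is an integer combination of products of at most $k$ of the $e^*$. Hence $\iota=A-B$, where $A$ and $B$ are sums of such products. Adding $1$ to both, we may assume that they are positive.

By (1), composition and pooling compute $[t]^A$ and $[t]^B$ with singular depth at most $k$. Since $A-B=\iota$, these two functions are $|t|^\gamma$ and $\operatorname{sgn}(t)|t|^\gamma$, in some order, for the same $\gamma>0$. Their average is $\operatorname{ReLU}(t)^\gamma$.

**(iv)⇒(ii).** Apply Lemma 1 to $b(x)=\operatorname{ReLU}(1-\|x\|^2)^\gamma$.

**(ii)⇒(i)⇒(iii).** These are (T2) and (T1).

**(iii)⇒(v).** Suppose that $\iota\notin\Gamma_k$ and that a nonzero univariate network $u$ of singular depth at most $k$ vanishes on an interval. A maximal open interval on which $u$ vanishes has a finite endpoint $t_0$. By maximality, the germ of $u$ at $t_0$ is nonzero. By Lemmata 3 and 4, $u$ has no zeros in a punctured neighbourhood of $t_0$. This is a contradiction.

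The last assertion of the theorem follows from (3). ∎

*Proof of Corollary 1.* Suppose that the condition holds. Then each $\sigma(a+t)$ is a convergent series in a real odd root $t^{1/q}=[t]^{(1/q,1)}$. We may therefore take all exponents of the form $(p/q,\,p\bmod2)$ with $q$ odd. Reduction modulo $2$ of fractions with odd denominator is a parity, and Theorem 1 applies.

Suppose that the condition fails at $a$, and use the Puiseux expansion there. Some exponent $e=(p/q,\varepsilon)$, with $p/q$ in lowest terms, is not of the above form. Otherwise substituting $t^Q$ for $t$, with $Q$ the product of the denominators, would make (2) analytic. So either $q$ is even, or $q$ is odd and $\varepsilon\not\equiv p\pmod 2$. In both cases $qe-p=\iota$, and hence $\iota\in\Gamma_1$. ∎

### 4.2 Establishing Theorems 2 and 3: A Single Activation

*Proof of Theorem 2.* (i) Apart from $1$, the only exponent is $e=(\alpha,\varepsilon)$. Therefore
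$$\Gamma_k=\{(Q(\alpha),\,Q(\varepsilon)\bmod2):Q\in\mathbb Z[X],\ \deg Q\le k\}.$$
Thus $\iota\in\Gamma_k$ exactly when some such $Q$ has $Q(\alpha)=0$ and $Q(\varepsilon)$ odd. Such a $Q$ is nonzero, so $\alpha$ is algebraic, and $P$ divides $Q$ in $\mathbb Z[X]$ by Gauss's lemma. Hence $Q$ exists if and only if $\alpha$ is algebraic, $\deg P\le k$ and $P(\varepsilon)$ is odd.

If $\iota\notin\Gamma_k$, Theorem 1 gives the identity property. If $\iota\in\Gamma_k$, the proof of (v)⇒(iv)⇒(ii)⇒(i) applies with $e^*=e$. It needs no analytic activation, because $\sigma$ is already a signed power.

(ii) The polynomial $P=X^k-3$ is irreducible by Eisenstein's criterion, so (i) gives the negative statement. The $k$-fold iterate of $\sigma$ is $|t|^3$. Hence
$$B(t)=\sum_{j=0}^4(-1)^j\binom4j|t+2-j|^3$$
is a plain network with $k$ hidden layers. It is twelve times the centred cubic B-spline, so it is nonnegative, supported in $[-2,2]$, and positive at $0$. Apply Lemma 1 and (T2) to $B$ when $d=1$, and to $B(\sum_i\sigma(x_i))$ in general. ∎

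*Proof of Theorem 3.* An analytic $\sigma$ is excluded by (T1). Suppose that $\sigma$ is not analytic. After a reflection, $\sigma$ agrees near $+\infty$ with a meromorphic function $g$ in the field $K=\mathbb R(t,e^{\lambda_1t},\dots,e^{\lambda_nt})$. Let $(a,\infty)$ be the maximal half-line of agreement. The endpoint $a$ is finite, and $\sigma\ne g$ at points arbitrarily close to $a$ on its left.

For $c\in\mathbb R$, let $K_c$ be the field generated over $\mathbb R$ by the translates $g(\cdot+h)$ with $h>c$. It is contained in $K$, so it is finitely generated over $\mathbb R$. Thus finitely many translates generate $K_0$, and $K_0=K_c$ for some $c>0$. In particular $g(\cdot+c)\in K_c$, and translating back gives $g\in K_0$.

Hence there are $h_1,\dots,h_m>0$ and polynomials $A,B$ such that
$$B(\mathbf g)\,g=A(\mathbf g),\qquad B(\mathbf g)\not\equiv0,\qquad\text{where }\mathbf g(t)=(g(t+h_i))_{i\le m}.$$
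Put $\boldsymbol\sigma(t)=(\sigma(t+h_i))_{i\le m}$ and $\rho=B(\boldsymbol\sigma)\sigma-A(\boldsymbol\sigma)$. Then $\rho\in\mathrm{NN}_1^{\sigma+\mathrm{Pool}}$. For $t>a-\min_ih_i$, away from the poles of $g$, we have $\rho=B(\mathbf g)(\sigma-g)$.

So $\rho$ vanishes on $(a,\infty)$. The zeros of $B(\mathbf g)$ and the poles of $g$ do not accumulate at $a$, so $\rho(t_0)\ne0$ for some $t_0<a$. Apply Lemma 1 and (T2) to $b(x)=\rho(t_0+\|x\|^2)^2$. ∎

## 5 Discussion

### 5.1 Is Bilinear Pooling Needed?

In Theorem 1 it is not, since the analytic activation $t^2$ implements products. Kratsios and Zamanlooy left open whether ReLU networks need it. They do not: $\operatorname{ReLU}(1-\|x\|_1)$ is a plain network with two hidden layers, and Lemma 1 applies to it. Wang and Qu (2019) already used a bump of this kind for $L^p$-approximation. We do not classify the power activations that are universal without pooling.

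### 5.2 What Lies Outside the Classification?

Definition 1 excludes flat and oscillating singularities. Some restriction is necessary for Theorem 1(iv). The smooth activation equal to $e^{-1/t}$ for $t>0$ and to $0$ otherwise is universal by Theorem 3. All its networks are smooth, however, so none is a power of ReLU.

For a general power-log activation used alone, our criterion is necessary for universality. It is not sufficient, by Proposition 2, because the analytic part of the activation then matters as well.

## Conclusion

Among power-log activations combined with analytic ones, support implementation is possible exactly when the exponents admit no parity. In that case the networks compute a power of ReLU and inherit ReLU's approximation rates with support control. The least number of non-analytic layers is the least $k$ with $(0,1)\in\Gamma_k$, and every positive integer occurs.

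## 6 Appendix: Proof Details

### 6.1 Proofs of the Lemmata Supporting Theorem 1

*Proof of Lemma 1.* Fix $\eta>0$. Put $f_1=f\cdot\max\{0,1-\eta/\|f\|\}$, with $f_1=0$ where $f=0$. Then $f_1$ is continuous and $\|f-f_1\|\le\eta$. Its support is a compact subset of the open set $\{f\ne0\}$.

Let $b_r$ be $b(\cdot/r)$ normalized to have integral $1$. For small $r$, the convolution $f_1*b_r$ is uniformly within $\eta$ of $f_1$, and $\operatorname{supp}f_1+\operatorname{supp}b_r\subseteq\{f\ne0\}$. By uniform continuity, the finite Riemann sums $h^d\sum_{y\in h\mathbb Z^d}f_1(y)b_r(x-y)$ converge uniformly to $f_1*b_r$ as $h\to0$. They have the required form and support. ∎

*Proof of Lemma 2.* Let $e=(\alpha,\varepsilon)\in E_{\sigma,a}$. Replacing $\sigma$ by $\sigma(a+\cdot)-\sigma(a)$, we may assume that $a=0$ and $\sigma(0)=0$.

**Step 1: The span of the dilates.** Let $\mathcal M$ be the field of real meromorphic germs at $0$. Consider the $\mathcal M$-vector space of formal sums
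$$w=\sum_{e'\in E_{\sigma,0}}[t]^{e'}Q_{e'}(X),\qquad Q_{e'}\in\mathcal M[X].$$
Setting $X=\log|t|$ turns each formal sum into a germ of a function. For real $c\ne0$, define an additive map $T_c$ by
$$T_c\big([t]^{e'}h(t)X^j\big)=[c]^{e'}[t]^{e'}h(ct)(X+\log|c|)^j.$$
On germs, $T_c$ is the substitution $t\mapsto ct$. Regard $\sigma$ as the formal sum (2), and let $U$ be the $\mathcal M$-span of all the $T_c\sigma$. Since $T_cT_{c'}=T_{cc'}$ and $T_c(hw)=h(ct)T_cw$, every $T_c$ preserves $U$.

**Step 2: Isolating one exponent.** Define the *length* of $w$ as the sum of $1+\deg Q_{e'}$ over its nonzero components. Choose $w\in U$ of least length subject to $Q_e\ne0$.

Suppose that $Q_{e'}\ne0$ for some $e'\ne e$, and scale $w$ to make $Q_{e'}$ monic. Then $T_cw-[c]^{e'}w$ is shorter than $w$, so its $e$-component vanishes. If $h$ is the leading coefficient of $Q_e$, this gives
$$[c]^eh(ct)=[c]^{e'}h(t)\qquad\text{for all }c\ne0.$$
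Let $n$ be the order of $h$ at $0$. Comparing lowest terms gives $[c]^{e+n}=[c]^{e'}$ for all $c\ne0$, so $e'=e+n$. This is excluded in (2). Hence $w=[t]^eQ_e(X)$.

**Step 3: Removing the logarithms.** Scale $w$ to make $Q_e$ monic, and suppose that $Q_e=X^j+hX^{j-1}+\cdots$ with $j\ge1$. Then $T_cw-[c]^ew$ is shorter than $w$, so it is zero. Its coefficient of $X^{j-1}$ gives
$$j\log|c|+h(ct)-h(t)=0.$$
The constant Laurent coefficient of the left side is $j\log|c|$, which is nonzero for $|c|\ne1$. This contradiction shows that $Q_e=1$, so $[t]^e\in U$.

**Step 4: Passing to the whole line.** Clearing poles, we obtain $N\ge0$, $\delta>0$ and functions $h_i$ analytic on $(-\delta,\delta)$ such that
$$[t]^{e+N}=\sum_{i=1}^p h_i(t)\,\sigma(c_it)\qquad(|t|<\delta).$$
The function $\kappa(s)=\delta\tanh(s)/s$ is positive and analytic on $\mathbb R$. Substituting $t=s\kappa(s)$ and using (1) gives, for all $s\in\mathbb R$,
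$$[s]^{e+N}=\sum_{i=1}^p\kappa(s)^{-\alpha-N}\,h_i(\delta\tanh s)\,\sigma(c_i\delta\tanh s).$$
Every function on the right other than $\sigma$ is analytic on $\mathbb R$ as a function of $s$. So the right side is a network of singular depth at most $1$. ∎

*Proof of Lemma 3.* Consider a monomial $m$ with $e=(\alpha,\varepsilon)$. If $(-\alpha,\beta_1,\dots,\beta_r)$ has a nonzero entry, then $|m|$ tends to $0$ or to $\infty$ according to the sign of the first such entry. If it has none, then $e\in\{0,\iota\}$, and $\iota\notin\Gamma$ forces $m=1$. Consequently, **for any two distinct $\Gamma$-monomials, one of their two ratios is small.**

Write $u=F(m_1,\dots,m_n)$ with $F(z)=\sum_\nu c_\nu z^\nu$, and abbreviate $m^\nu=\prod_im_i^{\nu_i}$. Fix a small $t_1\ne0$ such that the series converges absolutely at $z=(m_i(t_1))_i$.

Group the multi-indices $\nu$ that give the same monomial $m^\nu$, and move the total coefficient of each group to one representative. The new series still converges absolutely at that point, whose coordinates are all nonzero. It therefore defines an analytic function near $0$, and it represents the same germ $u$. So we may assume that the monomials $m^\nu$ with $c_\nu\ne0$ are pairwise distinct.

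The set $\{\nu:c_\nu\ne0\}$ is nonempty. By Dickson's lemma it has finitely many minimal elements $\nu^1,\dots,\nu^p$ for the coordinatewise order. Assigning each $\nu$ to a minimal element below it gives $F=\sum_iz^{\nu^i}F_i(z)$, with $F_i$ convergent and $F_i(0)=c_{\nu^i}\ne0$.

By the first paragraph, we may number these elements so that $m^{\nu^i}/m^{\nu^1}$ is small for all $i>1$. Then
$$u=m^{\nu^1}\Big(F_1(m_1,\dots,m_n)+\sum_{i>1}\frac{m^{\nu^i}}{m^{\nu^1}}F_i(m_1,\dots,m_n)\Big).$$
The bracket belongs to $\mathcal O(\Gamma)$ and takes the value $c_{\nu^1}\ne0$ at $0$. ∎

*Proof of Lemma 4.* We argue by induction along the network. The input $t_0+[t]^1$ lies in $\mathcal O(\Gamma_0)$. The algebras $\mathcal O(\Gamma_j)$ increase with $j$ and are closed under analytic activations. It remains to show that $\sigma\circ u\in\mathcal O(\Gamma_j)$ when $\sigma\in\Sigma$ and $u\in\mathcal O(\Gamma_{j-1})$.

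Let $a=u(0)$. The case $u\equiv a$ is trivial. Otherwise Lemma 3 gives $u-a=c\,m\,(1+v)$, and $m$ is small because $u-a$ tends to $0$. For $e=(\alpha,\varepsilon)\in E_{\sigma,a}$ we have
$$[u-a]^e=[c]^e[m]^e(1+v)^\alpha,\qquad\log|u-a|=\log|m|+\log|c|+\log(1+v).$$
Substitute these into (2). Then $\sigma(u)-\sigma(a)$ is a finite combination of germs $[m]^e(\log|m|)^i$ with coefficients in $\mathcal O(\Gamma_{j-1})$.

By (1), $[m]^e$ is a $\Gamma_j$-monomial, since $e\,\Gamma_{j-1}\subseteq\Gamma_j$. The germ $\log|m|$ is a finite linear combination of $\ell_1,\ell_2,\dots$, and each $\ell_p$ that occurs in it is $O(|\log|m||)$. So $[m]^e(\log|m|)^i$ expands into finitely many $\Gamma_j$-monomials, each of size $O(|m|^\alpha|\log|m||^i)$. They are small because $\alpha>0$. Hence $\sigma\circ u\in\mathcal O(\Gamma_j)$. ∎

### 6.2 Proof of the Quantitative Theorem

*Proof of Theorem 4.* Fix an integer $n>\gamma$, and let $B$ be the $n$-th forward difference of $\operatorname{ReLU}^\gamma$ with step $1$. It vanishes for $t\le-n$, is positive just to the right of $-n$, and is $O(t^{\gamma-n})$ as $t\to\infty$. So $|B|$ attains a positive maximum at some point $c$. The fixed network
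$$\chi(t)=1-B\big(c+\operatorname{ReLU}(t)^\gamma\big)^2/B(c)^2$$
takes values in $[0,1]$, vanishes for $t\le0$, and tends to $1$ as $t\to\infty$.

As $\lambda\to\infty$, the functions $t\chi(\lambda t)$ converge locally uniformly to ReLU. Substitute them into the given ReLU network. For large $\lambda$ we obtain a network $g$ of size $O(S)$ with $\|f-g\|\le2\eta$ on the closed ball. Put
$$\hat f=\theta g,\qquad\theta=\chi\big(\mu(\|g\|^2-4\eta^2)\big)\,\chi\big(\mu(R^2-\|x\|^2)\big).$$
This network has size $O(S+d+D)$. If $\hat f(x)\ne0$, then $\|x\|<R$ and $\|g(x)\|>2\eta$, so $f(x)\ne0$. This proves the inclusion of supports.

Outside the ball the error is zero. Inside it the error is at most $2\eta+(1-\theta)\|g\|$, which is at most $5\eta$ where $\|g\|\le3\eta$. The remaining points of the ball lie in $\operatorname{supp}f$. There $g$ is bounded, and both $\|g\|^2-4\eta^2$ and $R^2-\|x\|^2$ are bounded below by a positive constant. So $(1-\theta)\|g\|\le3\eta$ at these points once $\mu$ is large. ∎

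### 6.3 Proofs of Propositions 1 and 2

Suppose that one of our classes lacks the identity property. Restricting to a line and rescaling gives a univariate network $F$ such that, for some $n$,
$$F=0\text{ on }[0,1/n],\qquad F(1)=1,\qquad\text{size}\le n,\qquad\text{all weights and biases lie in }[-n,n].\tag{4}$$

*Proof of Proposition 1.* Let $H_{n,m}$ be the set of real functions on $[-n,n]$ that extend holomorphically, with modulus at most $m$, to the open $1/m$-neighbourhood of that interval. By Montel's theorem, $H_{n,m}$ is compact in $C([-n,n])$.

Let $\mathcal B_{n,m}$ be the set of $\sigma\in C(\mathbb R)$ admitting a network that satisfies (4), has activations in $\{\sigma\}\cup H_{n,m}$, and has all nodes bounded by $n$ on $[0,1]$. These countably many sets cover all $\sigma$ for which the identity property fails.

Each $\mathcal B_{n,m}$ is closed. Indeed, along a locally uniformly convergent sequence of its elements, we may pass to a subsequence on which the graph is fixed and the weights and auxiliary activations converge. The nodes then converge uniformly on $[0,1]$, and the limit network satisfies the same conditions.

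No polynomial belongs to $\mathcal B_{n,m}$, since $F$ would then be analytic on $[0,1]$. Polynomials are dense in $C(\mathbb R)$, so $\mathcal B_{n,m}$ is nowhere dense. The last assertion follows because the nowhere differentiable functions are residual in $C(\mathbb R)$. ∎

*Proof of Proposition 2.* Work in the Fréchet space of real entire functions. Let $\mathcal B_n$ be the set of $\varphi$ for which some network with activation $\sigma=\operatorname{ReLU}+\varphi$ satisfies (4). As above, $\mathcal B_n$ is closed.

Put $r=2n+1$. Polynomials of degree $M\ge n(r+1)$ whose $M+1$ coefficients are algebraically independent over $\mathbb Q$ form a dense set. By Baire's theorem, it suffices to show that no such polynomial $\varphi$ lies in $\mathcal B_n$. Suppose that one does, with network $F$.

**Step 1: An inductive claim.** All nodes are piecewise polynomial. Choose an open interval $J\subset[0,1/n]$ on which they are all polynomials. Let $K$ be the field generated over $\mathbb Q$ by the weights, the biases, and the values of the nodes that are constant on $J$. Its transcendence degree is at most $2n$.

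Proceeding along the network, we select activation nodes $z_i=\sigma(u_i)$, $i=1,\dots,j$, and maintain three properties:

(a) Every node so far equals, on all of $\mathbb R$, a polynomial over $K$ in $t,z_1,\dots,z_j$.

(b) The functions $u_1,\dots,u_j$ are nonconstant and pairwise distinct on $J$.

(c) The restrictions of $t,z_1,\dots,z_j$ to $J$ are algebraically independent over $K$.

At the end, (a), (c) and $F|_J=0$ give $F\equiv0$, which contradicts (4).

The properties hold initially with $j=0$, and affine and product nodes preserve them. Consider a new node $\sigma(u)$. If $u$ is constant on $J$, then it is constant on $\mathbb R$ by (a) and (c), and $\sigma(u)\in K$. If $u=u_i$ on $J$, then likewise $\sigma(u)=z_i$ on $\mathbb R$. Otherwise set $u_{j+1}=u$ and $z_{j+1}=\sigma(u)$. Only (c) needs proof.

**Step 2: Counting jets.** Suppose that $R(t,z_1,\dots,z_{j+1})=0$ on $J$, where $R$ is a nonzero polynomial over $K$ of least degree in its last variable. This degree is positive by (c). By minimality, the derivative of $R$ in that variable does not vanish identically along $J$. Choose a rational $t_0\in J$ at which this derivative is nonzero, $u_{j+1}'(t_0)\ne0$, and the numbers $y_i=u_i(t_0)$ are nonzero and distinct.

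Let $L$ be generated over $K$ by $\sigma(y_{j+1})$ and the numbers $\sigma^{(s)}(y_i)$ with $i\le j$ and $0\le s\le r$. Then
$$\operatorname{trdeg}_{\mathbb Q}L\le2n+1+j(r+1)=(j+1)(r+1)-1.\tag{5}$$

Each $u_i$ is a polynomial over $K$ in $t,z_1,\dots,z_{i-1}$. By the chain rule, the derivatives at $t_0$ of orders $0,\dots,r$ of $u_1,z_1,\dots,u_j,z_j,u_{j+1}$ all lie in $L$. Implicit differentiation of the relation $R=0$ gives the same for $z_{j+1}$. Since $u_{j+1}'(t_0)\ne0$, it follows that $\sigma^{(s)}(y_{j+1})\in L$ for all $s\le r$.

Hence $L$ contains every $y_i$ and the $(j+1)(r+1)$ numbers $\varphi^{(s)}(y_i)$ with $i\le j+1$ and $s\le r$. Since $j+1\le n$, Hermite interpolation shows that these numbers are the values of linearly independent $L$-linear forms in the coefficients of $\varphi$. Those coefficients therefore have transcendence degree at most $M+1-(j+1)(r+1)$ over $L$. By (5), they have transcendence degree at most $M$ over $\mathbb Q$. This contradicts their algebraic independence and proves (c). ∎
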